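\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\dd}{\mathsf{d}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Self-Smoothing of the Maximum Likelihood Estimator: Entropic Limits for Discrete and Singular Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To first order, the maximum likelihood estimator (MLE) is a normalized sum of scores. By Barron's theorem, the relative entropy between such a sum and its Gaussian limit is either always infinite or tends to zero. This paper asks what happens to the MLE when the sum has no density. We show that the estimator smooths itself, by an amount given by Efron's statistical curvature. We first find how fast added Gaussian noise may vanish in the entropic central limit theorem for a lattice score: the critical variance is of order $1/n$, and we compute the limit at that level. We then remove the noise, under an integrability condition on the model that allows the score at the true parameter to be discrete or singular. Under this condition, the MLE is asymptotically normal in total variation exactly when the score is not lattice. For a lattice score, the relative entropy is asymptotically an explicit positive function of the curvature plus a Diophantine term. Every positive number occurs as a limit, so Barron's dichotomy fails for the MLE. Finally, in a curved exponential family on the plane, a base measure of finite $1$-energy suffices for entropic normality, and the exponent $1$ is sharp.
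\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent observations from a density $f(x|\theta_0)$ in a smooth one-parameter family with Fisher information $I$, and let $\hth$ be the maximum likelihood estimator (MLE). The error $Z_n=\sqrt{nI}(\hth-\theta_0)$ differs by $o_P(1)$ from the normalized sum of the scores at $\theta_0$, and so converges in distribution to a standard normal variable $Z$. This paper asks whether the MLE can be closer to Gaussian, in relative entropy, than the sum from which it inherits its limit.

Two familiar estimators show that the law of the score does not settle the matter. The proportion of heads in tosses of a fair coin and the median of an odd Laplace sample are both MLEs, and both have standardized score $\pm1$. The first is discrete, so that $D(Z_n\|Z)=\infty$. The second has an explicit density, and $D(Z_n\|Z)\to0$.

We show that smooth models fill the whole range between these two cases. Suppose that the standardized score lies on a lattice of span $h$ and that the model has statistical curvature $\gamma$. The normalized sum then has spacing $h/\sqrt n$. Informally, the part of the observed information that the score does not explain moves $Z_n$ by a Gaussian amount with standard deviation $\gamma|Z_n|/\sqrt n$. The two scales are equal, and the lattice is blurred but not erased. Under a regularity condition and a mild arithmetic one, and after discarding estimates on the boundary of the parameter set, we prove that
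\begin{equation}\label{eq:intro}
D(Z_n\|Z)\longrightarrow \E\,\dd\big(\gamma|Z|/h\big).
\end{equation}
Here $\dd(\sigma)$ is the relative entropy of $\sigma Z \bmod 1$ with respect to the uniform law. The coin has $\gamma=0$, and the Laplace model, which is not smooth, corresponds formally to $\gamma=\infty$. Without a lattice the smoothing can be complete. We give entropically normal MLEs whose score takes three values, and others whose score has the Cantor distribution.

\subsection{Prior Work}
A normalized i.i.d.\ sum with finite variance converges to $Z$ in total variation if and only if some partial sum is nonsingular \cite{prokhorov}. It converges in relative entropy if and only if the relative entropy is finite for some $n$ \cite{barron}. Barnes and Dytso \cite{bd} proved entropic normality of $\sqrt{1-\epsilon}\,Z_n+\sqrt\epsilon\,Z$ for fixed $\epsilon>0$. They removed the noise by assuming that $Z_n$ has a density whose Fisher information or derivative is bounded uniformly in $n$. We keep their two assumptions on the model and assume nothing about the law of $Z_n$.

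The closest results to \eqref{eq:intro} are those of Bobkov and Marsiglietti on sums with added independent noise of size $n^{-1/2}$. They found a periodic factor in the local limit theorem for smoothed Bernoulli sums \cite[Thm.~7.1]{bm1}, and gave criteria for the relative entropy to vanish \cite{bm2}. In \eqref{eq:intro} the noise is produced by the estimator, and its variance depends on the point and vanishes at the origin. Lattice effects in the distribution functions of nonlinear statistics are studied in \cite{babu,gvz}.

Several of our tools are borrowed. Curvature was introduced by Efron \cite{efron}. The link between the density of an estimator and the density of its estimating function at zero underlies \cite{skovgaard,afr}. We use Hal\'asz's method of adding level sets of a characteristic function \cite{halasz} and Stein's proof of the $L\log L$ theorem \cite{stein}. The energy computation in Corollary~\ref{cor:energy} is that of Kaufman's proof of Marstrand's projection theorem \cite{kaufman}.

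\subsection{Outline}
Section~\ref{sec:prelim} gives the setting, the assumptions and the examples. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists open questions.

We write $D(\cdot\|\cdot)$ for relative entropy in nats and $\mathrm{TV}(\cdot,\cdot)\in[0,1]$ for total variation distance. The density of $\mathcal N(0,b^2)$ is $\varphi_b$, and $\varphi=\varphi_1$. The variable $Z$ is independent of the sample. The distance from $x$ to the nearest integer is $\|x\|$, and $|J|$ is the Lebesgue measure of a set $J$. Constants $c,C>0$ may change from line to line and never depend on $n$.

\section{Problem Definition and Some Preliminaries}\label{sec:prelim}
Let $\Theta$ be a bounded open interval with closure $K$, and let $\theta_0\in\Theta$. The densities $f(\cdot|\theta)$, $\theta\in K$, are taken with respect to a measure $\mu$, are positive, and define distinct laws. The map $\theta\mapsto\log f(x|\theta)$ is continuous on $K$ and twice differentiable on $\Theta$, with derivatives $s_\theta(x)$ and $s'_\theta(x)$. Probabilities and expectations refer to $\theta_0$. As usual, $\E s_{\theta_0}=0$ and $I=\E s_{\theta_0}^2=-\E s'_{\theta_0}>0$.

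Let $\hth$ be any measurable maximizer of the likelihood over $K$. As noted in \cite{bd}, it may have atoms at the endpoints of $K$, which make $D(Z_n\|Z)$ infinite. We write $Z_n^\circ$ for $Z_n$ conditioned on $\hth\in\Theta$. Under the assumptions below this event has probability $1-O(e^{-cn})$. Put
\[
S_n(\theta)=\sum_{i=1}^n s_\theta(X_i),\qquad S_n=\frac{S_n(\theta_0)}{\sqrt I},\qquad \psi_\theta(\xi)=\E e^{i\xi s_\theta(X)}.
\]
The score is \emph{lattice} if $S_1\in h(\alpha+\Zz)$ almost surely for some $h>0$ and $\alpha\in\R$. We then take $h$ maximal, and otherwise we put $h=0$. The \emph{statistical curvature} $\gamma\ge0$ is given by
\[
\gamma^2=\frac{\operatorname{Var}(s'_{\theta_0})}{I^2}-\frac{(\E s_{\theta_0}s'_{\theta_0})^2}{I^3}.
\]
The density of $\sigma Z\bmod1$ and its relative entropy are
\[
w_\sigma(x)=\sum_{k\in\Zz}e^{-2\pi^2k^2\sigma^2}e^{2\pi ikx},\qquad \dd(\sigma)=\int_0^1w_\sigma\log w_\sigma\,dx .
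\]
On $(0,\infty)$ the function $\dd$ is positive and continuous, and it is nonincreasing by data processing. Reduction modulo $1$ does not increase differential entropy, and $w_\sigma\le1+1/\sigma$. Hence
\begin{equation}\label{eq:dbounds}
-\tfrac12\log(2\pi e\sigma^2)\le\dd(\sigma)\le\log(1+1/\sigma).
\end{equation}
Set $\dd(0)=\infty$, $\dd(\infty)=0$ and $w_\infty=1$, and read any quotient by $h=0$ as $\infty$. The limits in this paper are values of
\[
\Psi(b)=\E\,\dd\bigg(\frac{\sqrt{b^2+\gamma^2Z^2}}{h}\bigg),\qquad 0\le b\le\infty .
\]
By monotone and dominated convergence, $\Psi$ is a continuous map into $[0,\infty]$. It vanishes identically when $h=0$. If $h>0$ and $\gamma>0$, then $0<\Psi(0)<\infty$.

\subsection{Additional Regularity Conditions}
The first two assumptions are those of \cite{bd}.

\begin{assumption}\label{a1}
There is a function $H$ with $H(X)$ sub-Gaussian such that $|\log f(x|\theta)-\log f(x|\theta')|\le H(x)|\theta-\theta'|$ on $K$.
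\end{assumption}

\begin{assumption}\label{a2}
We have $|s'_\theta(x)-s'_{\theta_0}(x)|\le\bar H(x)|\theta-\theta_0|$ on $\Theta$, where $\bar H(X)$ and $s'_{\theta_0}(X)$ are sub-exponential.
\end{assumption}

The third is needed only when no noise is added. Let $\beta=1$ if the law of $s_{\theta_0}(X)$ has an atom, and $\beta=0$ otherwise.

\begin{assumption}\label{a3}
There are an integer $m\ge1$ and a nonnegative $a\in L^1(\Theta)$ such that, for almost every $\theta\in\Theta$,
\[
A(\theta):=\frac1{2\pi}\int_\R|\psi_\theta(\xi)|^{2m}d\xi\le a(\theta)+\frac{C\beta}{|\theta-\theta_0|}.
\]
\end{assumption}

\subsection{Remarks on Regularity Conditions}\label{sec:remarks}
By Plancherel's theorem, $A(\theta)$ is the squared $L^2$ norm of the density of $S_m(\theta)$. Assumption~\ref{a3} therefore holds if these densities are uniformly bounded. It also allows $A(\theta_0)=\infty$ for every $m$, which is the case of interest here.

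The term with $\beta$ is the singularity that an atom forces. If there is an atom, then with probability at least $c$ the sum $S_m(\theta)$ lies in a fixed interval of length $C|\theta-\theta_0|$. The Cauchy--Schwarz inequality then gives $A(\theta)\ge c/|\theta-\theta_0|$. In particular, $A\in L^1(\Theta)$ implies $\beta=0$.

Some condition away from $\theta_0$ is needed. Appendix~\ref{app:atomic} gives a model satisfying Assumptions~\ref{a1} and~\ref{a2} in which the score at $\theta_0$ is uniformly distributed and the MLE is discrete for every $n$.

\subsection{Examples}\label{sec:examples}
All four models below satisfy Assumptions~\ref{a1} and~\ref{a2}. The computations are in Appendix~\ref{app:ex}.
\begin{itemize}
\item \emph{Genetic linkage.} There are four cells with probabilities $(2+\theta,1-\theta,1-\theta,\theta)/4$, and $K\subset(0,1)$. The score is lattice exactly when $\theta_0$ is rational. At $\theta_0=1/2$ we have $h^2=2/5$ and $\gamma^2=9/8$.

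\item \emph{A coin and a Gaussian.} Let $X=(B,Y)$, with independent $B\sim\mathrm{Bernoulli}(p+\theta)$ and $Y\sim\mathcal N(\lambda\theta^2,1)$. Here $\lambda>0$, $\theta_0=0$ and $K\subset(-p,1-p)$. Assumption~\ref{a3} holds, and
\begin{equation}\label{eq:coin}
\alpha=-p,\qquad \gamma/h=2\lambda\,(p(1-p))^{3/2}.
\end{equation}

\item \emph{A three-valued score.} Keep $Y$, but let $B$ take the values $0,1,\sqrt2$ with positive probabilities. Let its mean be $\sqrt3/2$ at $\theta_0=0$, and tilt its law by $e^{\theta B}$. Assumption~\ref{a3} holds, $h=0$, and $\E\log^+(1/|S_n|)\to0$.

\item \emph{Fractal data.} Let $\mu$ be a compactly supported probability measure on $\R^2$ that is not carried by a line, and let
\begin{equation}\label{eq:parabola}
f(x|\theta)\propto\exp(\theta x_1+\theta^2x_2).
\end{equation}
If $\mu$ is the product of two middle-third Cantor measures and $\theta_0=0$, then $S_n$ is singular for every $n$.
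\end{itemize}

\section{Main Results}\label{sec:main}
We begin with the smoothed estimator, and then pass to the estimator itself.

\begin{thm}\label{thm:smooth}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let $\widetilde Z_n=\sqrt{1-\epsilon_n}\,Z_n+\sqrt{\epsilon_n}\,Z$, where $\epsilon_n\in[0,1]$ and $n\epsilon_n\to b^2$.
\begin{itemize}
\item If $0<b\le\infty$, then $D(\widetilde Z_n\|Z)\to\Psi(b)$.
\item If $b=0$, then $\liminf D(\widetilde Z_n\|Z)\ge\Psi(0)$.
\end{itemize}
The same holds with $Z_n^\circ$ in place of $Z_n$.
\end{thm}
\begin{IEEEproof}See Section~\ref{sec:p1}.\end{IEEEproof}

For a lattice score, $\widetilde Z_n$ is thus entropically normal if and only if $n\epsilon_n\to\infty$. For any other score, $\epsilon_n=1/n$ is enough. In the linkage model with $\epsilon_n=1/n$, entropic normality holds exactly at the irrational parameters.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. If the score has an atom, then $\gamma>0$. In all cases
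\begin{equation}\label{eq:tv}
\mathrm{TV}(Z_n,Z)\to\frac12\,\E\int_0^1\big|w_{\gamma|Z|/h}(x)-1\big|\,dx ,
\end{equation}
and this limit is zero if and only if the score is not lattice. Moreover:
\begin{enumerate}
\item If the score has no atom, then $D(Z_n^\circ\|Z)\to0$.
\item If the score has an atom and is not lattice, then $D(Z_n^\circ\|Z)\le(1+o(1))\,\E\log^+(1/|S_n|)+o(1)$.
\item If the score is lattice, then
\begin{equation}\label{eq:main}
D(Z_n^\circ\|Z)=\E\,\dd\Big(\frac{\gamma|Z|}{h}\Big)+(1+o(1))\frac{h}{\sqrt{2\pi n}}\log\frac1{\|n\alpha\|}+o(1).
\end{equation}
For large $n$, the left side is infinite exactly when $n\alpha\in\Zz$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Section~\ref{sec:p2}.\end{IEEEproof}

For a lattice score, the lower bound of Theorem~\ref{thm:smooth} is therefore the limit precisely when $\log(1/\|n\alpha\|)=o(\sqrt n)$. This holds for almost every $\alpha$ and for every irrational algebraic $\alpha$. By part 2, the MLE in the three-valued example is entropically normal.

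\begin{cor}\label{cor:any}
For every $L\in(0,\infty)$ there is a model satisfying Assumptions~\ref{a1}--\ref{a3} in which $D(Z_n^\circ\|Z)\to L$. The law of the score at $\theta_0$ can be taken to be the same for all $L$.
\end{cor}

For the last result, let $\mathcal E_\sigma(\mu)=\iint|x-y|^{-\sigma}d\mu(x)\,d\mu(y)$ be the $\sigma$-energy of $\mu$.

\begin{cor}\label{cor:energy}
Consider the model \eqref{eq:parabola}.
\begin{itemize}
\item If $\mathcal E_1(\mu)<\infty$, then $D(Z_n^\circ\|Z)\to0$ for every $\theta_0\in\Theta$. This includes the product of two Cantor measures.
\item For every $\sigma\in(0,1)$ there is a $\mu$ with $\mathcal E_\sigma(\mu)<\infty$ such that, for every $\theta_0\in\Theta$, we have $\mathrm{TV}(Z_n,Z)\to1$ and $D(Z_n^\circ\|Z)=\infty$ for large $n$.
\end{itemize}
\end{cor}
\begin{IEEEproof}Both corollaries are proved in Section~\ref{sec:p3}.\end{IEEEproof}

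\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Estimates}
This subsection uses only Assumptions~\ref{a1} and~\ref{a2}. An affine change of parameter preserves $h$, $\alpha$, $\gamma$ and the assumptions, so we take $\theta_0=0$ and $I=1$. \emph{Whenever $z$ and $t$ appear together, $t=z/\sqrt n$.}

Write $s=s_0$, $s'=s'_0$ and $\kappa=\E ss'$, so that $\operatorname{Var}(s')=\kappa^2+\gamma^2$. The function $G=1+|s'|+|\Theta|\bar H$ dominates every $|s'_t|$ and has all moments. By the mean value theorem,
\[
s_t=s+tr_t,\qquad |r_t|\le G,\qquad |r_t-s'|\le|t|\bar H .
\]
The mean $\bar s(t)=\E s_t$ satisfies $\bar s(0)=0$ and $\bar s'(t)=-1+O(|t|)$.

\subsubsection{Bounds on the Characteristic Function}
With $X'$ an independent copy of $X$, put
\[
\rho_t(\xi)=\big(1-|\psi_t(\xi)|^2\big)^{1/2}=2^{-1/2}\big\|e^{i\xi(s_t(X)-s_t(X'))}-1\big\|_{L^2}.
\]
This function is even and subadditive, and $|\psi_t|^n\le e^{-n\rho_t^2/2}$. The fourth moments of $s_t$ are bounded, and $\operatorname{Var}s_t\to1$ as $t\to0$. Hence there are $\tau_0>0$ and $\delta\in(0,1/4]$, with $\delta<\pi/h$, such that
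\begin{equation}\label{eq:rho}
|\xi|/2\le\rho_t(\xi)\le2|\xi|\qquad(|t|\le\tau_0,\ |\xi|\le\delta).
\end{equation}

\begin{prop}\label{prop:fourier}
Let $|t|\le\tau_0$. For every interval $J$ of length $\delta$ and every real $n\ge2m$,
\[
\int_J|\psi_t|^n d\xi\le\frac C{\sqrt n},\qquad \int_{|\xi|>\delta}|\psi_t|^nd\xi\le\frac{CA(t)}n .
\]
\end{prop}
\begin{IEEEproof}
Let $E_r=\{\rho_t\le r\}$. By subadditivity and \eqref{eq:rho}, two points of $E_r$ at distance at most $\delta$ are at distance at most $4r$. Thus $|E_r\cap J|\le4r$. The first bound follows from the identity
\begin{equation}\label{eq:layer}
\int_Je^{-n\rho_t^2/2}d\xi=\int_0^\infty nr\,e^{-nr^2/2}\,|E_r\cap J|\,dr,
\end{equation}
which holds for any measurable set $J$.

For the second bound, suppose $A(t)<\infty$. Markov's inequality gives $|E_{1/2}|\le CA(t)$. Let $0<r\le1/4$ and $k=\lfloor1/(4r)\rfloor$. Let $\delta<y_1<\dots<y_N$ be points of $E_r$ with gaps larger than $\delta$. The $kN$ points $jy_N+y_i$, for $0\le j<k$ and $1\le i\le N$, lie in $E_{1/4}$ and also have gaps larger than $\delta$. The intervals of length $\delta$ centered at them are disjoint and contained in $E_{1/2}$. Hence $N\le CA(t)r$.

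Take $N$ maximal. Every point of $E_r\cap(\delta,\infty)$ is then within $\delta$, and so within $4r$, of some $y_i$. Therefore $|E_r\setminus[-\delta,\delta]|\le CA(t)r^2$. By \eqref{eq:layer}, the set $E_{1/4}\setminus[-\delta,\delta]$ contributes at most $CA(t)/n$. The complement of $E_{1/4}$ contributes at most $2\pi(15/16)^{n/2-m}A(t)$.
\end{IEEEproof}

\subsubsection{The Lattice Frequencies}
If $h>0$, put
\[
\xi_k=\frac{2\pi k}{h},\qquad \omega_n(z)=n\alpha+\frac{n\bar s(t)+\kappa z^2}{h}.
\]
If $h=0$, only $\xi_0=0$ is used, and $\omega_n=0$. The densities below will be compared with
\[
g_{n,b}(z)=\varphi(z)\,w_{\sqrt{b^2+\gamma^2z^2}/h}\big(\omega_n(z)\big).
\]

\begin{prop}\label{prop:local}
Fix $b\ge0$, $T>0$ and $R\ge\delta$. If $h>0$, let $R$ be an odd multiple of $\pi/h$. Uniformly in $|z|\le T$,
\[
\frac{\sqrt n}{2\pi}\int_{-R}^R\psi_t(\xi)^ne^{-b^2\xi^2/2}d\xi
=\varphi(z)\sum_{|\xi_k|<R}e^{-\xi_k^2(b^2+\gamma^2z^2)/2}\,e^{2\pi ik\omega_n(z)}+o(1).
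\]
\end{prop}
\begin{IEEEproof}
On the part of $[-R,R]$ at distance at least $\delta$ from all $\xi_k$, we have $|\psi_0|\le1-c$, by maximality of $h$. Since $|\psi_t(\xi)-\psi_0(\xi)|\le|t\xi|\,\E G$, this part is exponentially small.

Near $\xi_k$, write $\xi=\xi_k+v/\sqrt n$ with $|v|\le\delta\sqrt n$. Then
\[
\xi s_t=\xi_ks+\xi\bar s(t)+\frac{U}{\sqrt n},\qquad U=\xi_kz(r_t-\E r_t)+v\big(s_t-\bar s(t)\big),
\]
and $e^{i\xi_ks}=e^{2\pi ik\alpha}$ almost surely. For bounded $v$ and $z$, the variable $U$ is centered and has bounded third absolute moment. It differs by $o(1)$ in $L^2$ from $\xi_kz(s'+1)+vs$, whose variance is $(v+\xi_k\kappa z)^2+\xi_k^2\gamma^2z^2$. Also $\sqrt n\,\bar s(t)=-z+o(1)$. Hence, uniformly for bounded $v$ and $z$,
\[
\psi_t(\xi)^n=e^{2\pi ikn\alpha+i\xi_kn\bar s(t)}\,e^{-\xi_k^2\gamma^2z^2/2}\,e^{-ivz-(v+\xi_k\kappa z)^2/2}+o(1).
\]
Since $e^{i\xi_ks}$ is constant, $\rho_t(\xi_k)\le C|t\xi_k|$. Subadditivity and \eqref{eq:rho} give $\sqrt n\rho_t(\xi)\ge|v|/2-C$, so $|\psi_t(\xi)|^n\le Ce^{-cv^2}$. We may therefore integrate in $v$. The claim follows from
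\[
\frac1{2\pi}\int_\R e^{-ivz-(v+\xi_k\kappa z)^2/2}\,dv=\varphi(z)\,e^{i\xi_k\kappa z^2}.
\]
\end{IEEEproof}

If $h>0$, then $\omega_n'=-\sqrt n/h+O(1)$ on any compact interval $J$. On each subinterval of length $h/\sqrt n$, the phase $\omega_n$ is thus within $O(n^{-1/2})$ of an affine function that runs through one period. Consequently, for $F$ continuous and $1$-periodic in its second argument,
\begin{equation}\label{eq:avg}
\int_JF(z,\omega_n(z))\,dz\to\int_J\int_0^1F(z,x)\,dx\,dz .
\end{equation}

\subsubsection{Localization}
Fix $\zeta\in(0,1/2]$. Choose $\tau\in(0,\tau_0]$ with $[-\tau,\tau]\subset\Theta$ and $\tau\E\bar H\le\zeta/4$. Call a set $\mathcal B$ of $\ell$ indices \emph{good} if
\[
\Big|\sum_{i\in\mathcal B}\big(s'_t(X_i)+1\big)\Big|\le\zeta\ell\quad(|t|\le\tau),\qquad
\sum_{i\in\mathcal B}\log\frac{f(X_i|t)}{f(X_i|0)}<0\quad(t\in K,\ |t|\ge\tau/2).
\]
As in \cite[Sec.~IV-A]{bd}, this fails with probability at most $Ce^{-c\ell}$, with constants depending on $\zeta$. Indeed, the first expression is at most $|\sum(s'(X_i)+1)|+\tau\sum\bar H(X_i)$, and Bernstein's inequality applies. The terms of the second have mean at most $-c$, by identifiability and compactness. Outside an exponentially small event their average is $(\E H+1)$-Lipschitz in $t$. It then suffices to apply a sub-Gaussian tail bound at finitely many values of $t$.

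Let $\Omega_n$ be the event that $\{1,\dots,n\}$ is good. On $\Omega_n$ we have $|\hth|<\tau/2$ and $S_n(\hth)=0$. The mean value theorem gives
\begin{equation}\label{eq:sandwich}
(1-\zeta)\,n|t-\hth|\le|S_n(t)|\le(1+\zeta)\,n|t-\hth|\qquad(|t|\le\tau).
\end{equation}
In particular $|Z_n|\le2|S_n|/\sqrt n$ on $\Omega_n$. Since $|Z_n|\le C\sqrt n$ always, $\sup_n\E Z_n^4<\infty$. We also use freely that $Z_n\to Z$ in distribution.

We record two elementary bounds. Let $p\ge0$ satisfy $\int(1+z^4)p\le C$, and fix $C_0\ge1$. For any Borel set $J$ and any $T\ge1$,
\begin{equation}\label{eq:tails}
\int_Jp\log\frac p\varphi\ge-\int_J\varphi,\qquad
\int_{|z|>T}p\log\frac p\varphi\le\int_{|z|>T}p\log^+\frac p{C_0}+\frac C{T^2}.
\end{equation}
These follow from $x\log x\ge-1$ and from $\log(C_0/\varphi(z))\le Cz^2$ for $|z|\ge1$.

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{sec:p1}
Fix $b\in(0,\infty)$. The variable $Y_n=Z_n+bZ/\sqrt n$ has density $u_n(z)=\sqrt n\,\E\varphi_b(n(t-\hth))$. We compare it with
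\[
Q_{n,b}(z)=\sqrt n\,\E\varphi_b(S_n(t))=\frac{\sqrt n}{2\pi}\int_\R\psi_t(\xi)^ne^{-b^2\xi^2/2}d\xi .
\]
Sum the first bound of Proposition~\ref{prop:fourier} over intervals of length $\delta$. This shows that $Q_{n,b}\le C$ for $|t|\le\tau_0$, and that the contribution of $|\xi|>R$ tends to zero uniformly as $R\to\infty$. By Proposition~\ref{prop:local}, $Q_{n,b}-g_{n,b}\to0$ uniformly on compact sets.

For $|t|\le\tau$, inequality \eqref{eq:sandwich} gives
\[
(1-\zeta)Q_{n,(1-\zeta)b}(z)-Ce^{-cn}\le u_n(z)\le(1+\zeta)Q_{n,(1+\zeta)b}(z)+Ce^{-cn}.
\]
For $|t|>\tau$ we have $u_n(z)\le\sqrt n\,\varphi_b(n\tau/2)+Ce^{-cn}$. Taking $\zeta=1/2$, we see that the $u_n$ are uniformly bounded on $\R$. The function $g_{n,b}(z)$ is continuous in $b>0$, uniformly in $n$ and in bounded $z$. Letting $n\to\infty$ and then $\zeta\to0$, we get $u_n-g_{n,b}\to0$ uniformly on compact sets.

By \eqref{eq:avg}, or trivially if $h=0$,
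\[
\int_{-T}^Tu_n\log\frac{u_n}\varphi\to\int_{-T}^T\varphi(z)\,\dd\Big(\sqrt{b^2+\gamma^2z^2}\big/h\Big)dz .
\]
Letting $T\to\infty$ with \eqref{eq:tails} yields $D(Y_n\|Z)\to\Psi(b)$.

For $\epsilon_n=b^2/(n+b^2)$ we have $\widetilde Z_n=\sqrt{1-\epsilon_n}\,Y_n$. This scaling changes the relative entropy by $-\frac12\log(1-\epsilon_n)-\frac12\epsilon_n\E Y_n^2$, which tends to zero. The theorem therefore holds for these sequences. By data processing, $D(\sqrt{1-\epsilon}Z_n+\sqrt\epsilon Z\|Z)$ is nonincreasing in $\epsilon$. Comparison with the sequences just treated, together with continuity of $\Psi$, gives all remaining cases, including $b=0$ and $b=\infty$.

Replacing $Z_n$ by $Z_n^\circ$ changes $u_n$ uniformly by $O(e^{-cn})$ and keeps the fourth moments bounded, so the same proof applies.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p2}
Let $n$ be large and let $\nu_n(\cdot)=\Pp(\hth\in\Theta,\ Z_n\in\cdot)$. If $A(t)<\infty$ and $\ell\ge2m$, Fourier inversion shows that $S_\ell(t)$ has a continuous density $q_{\ell,t}\le A(t)$. The main point is that the density of the score controls the maximal function
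\[
M\nu_n(z)=\sup_{v>0}\frac{\nu_n([z-v,z+v])}{2v},
\]
and that an $L^1$ bound on a maximal function is an entropy bound.

\subsubsection{A Maximal Inequality}
We claim that for all $t\in\Theta$ and $u>0$,
\begin{equation}\label{eq:bad}
\Pp\Big(\Omega_n^c,\ |S_n(t)|\le u\sum_{i=1}^nG(X_i)\Big)\le Ce^{-cn}A(t)\,u .
\end{equation}
Split the indices into three blocks of size at least $\lfloor n/3\rfloor$, and let $G_j$ be the sum of $G$ over block $j$. If all three blocks are good, then $\Omega_n$ holds. So on the event in \eqref{eq:bad} there are $i,j$ such that block $i$ is not good and $|S_n(t)|\le3uG_j$. For fixed $i,j$, choose a block different from both and condition on the observations outside it. The conditional density of $S_n(t)$ is at most $A(t)$. This pair therefore contributes at most $6uA(t)\,\E[G_j;\text{ block $i$ is not good}]$. The Cauchy--Schwarz inequality proves \eqref{eq:bad}.

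If $\hth\in\Theta$ and $|\hth-t|\le u$, then $|S_n(t)|\le u\sum G(X_i)$. Thus \eqref{eq:bad}, with $u=v/\sqrt n$, bounds the contribution of $\Omega_n^c$ to $\nu_n([z-v,z+v])$.

For the contribution of $\Omega_n$, take $\zeta=1/2$. If $|t|>\tau$, it vanishes unless $v\ge\tau\sqrt n/2$. If $|t|\le\tau$, it is at most $3v\sqrt n\sup q_{n,t}$ by \eqref{eq:sandwich}, and Proposition~\ref{prop:fourier} gives
\begin{equation}\label{eq:qbound}
\sqrt n\sup q_{n,t}\le C\big(1+A(t)/\sqrt n\big).
\end{equation}
Hence $M\nu_n(z)\le C(1+A(t)/\sqrt n)$ on $\sqrt n\,\Theta$. By Assumption~\ref{a3}, almost everywhere on this interval,
\begin{equation}\label{eq:max}
M\nu_n(z)\le C_1\Big(1+\frac\beta{|z|}+a_n(z)\Big),\qquad a_n(z)=\Big(\frac{a(t)}{\sqrt n}-1\Big)_+ .
\end{equation}
Note that $\int a_n\,dz=\int_\Theta(a-\sqrt n)_+\,dt\to0$.

\subsubsection{Existence of the Density and Control of Its Entropy}
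The following is a local form of the argument in \cite{stein}.

\begin{prop}\label{prop:stein}
Let $\nu$ be a finite measure and $J$ a bounded half-open interval. Suppose that $M\nu\le y_0+g$ almost everywhere on $J$, where $y_0>0$, $g\ge0$ and $\int_Jg\le y_0|J|$. Then $\nu$ has a density $p$ on $J$, and
\[
\int_Jp\log^+\frac p{4y_0}\le8\int_Jg .
\]
\end{prop}
\begin{IEEEproof}
On any interval $Q$ we have $M\nu\ge\nu(Q)/(2|Q|)$. Averaging over $Q=J$ gives $\nu(J)\le4y_0|J|$. For $y\ge4y_0$, consider the maximal dyadic subintervals $Q$ of $J$ with $\nu(Q)>y|Q|$. Each is a proper subinterval, so maximality gives $\nu(Q)\le2y|Q|$. On each of them $M\nu>y/2$, and hence $g>y/4$ almost everywhere.

Write $\nu=p\,dz+\nu_s$ for the Lebesgue decomposition on $J$. The dyadic averages of $\nu$ tend to $p$ Lebesgue-almost everywhere and to $\infty$ at $\nu_s$-almost every point. So the union of the intervals $Q$ carries $\nu_s$ and contains almost all of $\{p>y\}$. Therefore
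\[
\nu_s(J)+\int_{J\cap\{p>y\}}p\le2y\,|J\cap\{g>y/4\}| .
\]
Letting $y\to\infty$ gives $\nu_s=0$. Integration against $dy/y$ over $(4y_0,\infty)$ gives the inequality.
\end{IEEEproof}

Apply this to \eqref{eq:max} with $g=C_1a_n$. If $\beta=0$, use the whole interval $\sqrt n\,\Theta$ and $y_0=C_1$. If $\beta=1$, use $[2^{-j-1},2^{-j})$ with $y_0=2^{j+2}C_1$ for each $j\ge0$, use $[1,\sqrt n\sup\Theta)$ with $y_0=2C_1$, and do the same on the negative axis. For large $n$, all these intervals satisfy $\int g\le C_1\le y_0|J|$.

It follows that $\nu_n$ has a density $p_n$, apart from a possible atom at $0$ when $\beta=1$. Summing over the intervals,
\begin{equation}\label{eq:ui}
\int p_n(z)\log^+\frac{p_n(z)}{C_2(1+\beta/|z|)}\,dz\le8C_1\int a_n\,dz\to0 .
\end{equation}

\subsubsection{The Local Limit}
Fix $0<\eta<1<T$ and let $W=\{\eta\le|z|\le T\}$. In this step only, constants may depend on $\eta$ and $T$. We show that
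\begin{equation}\label{eq:measure}
p_n-g_{n,0}\to0\quad\text{in Lebesgue measure on }W .
\end{equation}
Let $W_n=\{z\in W:a(t)\le2\sqrt n\}$, so that $|W\setminus W_n|\le\int a_n\to0$. After removing a null set, we have $A(t)\le C\sqrt n$ on $W_n$, and $p_n(z)$ is the limit of $\nu_n([z-v,z+v])/2v$ as $v\to0$.

Take this limit using \eqref{eq:sandwich} and \eqref{eq:bad}. For the lower bound, \eqref{eq:bad} applies because $G\ge1$. We obtain
\[
\big|p_n(z)-\sqrt n\,q_{n,t}(0)\big|\le\zeta\sqrt n\,q_{n,t}(0)+C_\zeta e^{-c_\zeta n}A(t).
\]
By \eqref{eq:qbound}, $\sqrt n\,q_{n,t}(0)$ is bounded on $W_n$. Since $\zeta$ is arbitrary,
\begin{equation}\label{eq:inv}
p_n(z)=\frac{\sqrt n}{2\pi}\int_\R\psi_t(\xi)^n\,d\xi+o(1)\qquad\text{uniformly on }W_n .
\end{equation}
In view of Proposition~\ref{prop:local}, it remains to treat the high frequencies.

Suppose $\beta=0$, so that $h=0$. By Proposition~\ref{prop:fourier}, the range $|\xi|>\delta$ contributes at most $Ca(t)/\sqrt n$ to \eqref{eq:inv}. The integral of this bound over $W$ is at most $C\int_{|t|\le T/\sqrt n}a\,dt$, which tends to zero. This proves \eqref{eq:measure}.

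Suppose $\beta=1$. Let $x_0$ be an atom of $s(X)$, and let $\mathcal F$ be the event $s(X_1)=\dots=s(X_m)=x_0$. On $\mathcal F$,
\[
S_m(t)=mx_0+tV_t,\qquad V_t=\sum_{i\le m}r_t(X_i).
\]
The law of $S_m(t)$ dominates $\Pp(\mathcal F)$ times its conditional law given $\mathcal F$. For $z\in W_n$, the conditional law of $V_t$ therefore has a density with squared $L^2$ norm at most $|t|A(t)/\Pp(\mathcal F)^2\le C$. Its variance is bounded because $|r_t|\le G$. Let $\chi_t$ be its characteristic function.

We use Statulevi\v cius's inequality in the form of \cite[Prop.~3.1]{bg}: if a density is bounded by $M$ and has variance $\sigma^2$, its characteristic function has modulus at most $1-cM^{-2}\min(\xi^2,\sigma^{-2})$, with $c$ absolute. Apply it to the difference of two independent variables with the conditional law of $V_t$. The density of this difference is bounded by the squared $L^2$ norm above, so
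\begin{equation}\label{eq:stat}
|\chi_t(\xi)|\le1-c\min(\xi^2,1)\qquad(z\in W_n).
\end{equation}
This forces $\gamma>0$. Otherwise $s'=\kappa s-1$ almost surely, and $V_t$ tends to a constant on $\mathcal F$ as $t\to0$, which contradicts \eqref{eq:stat}. It also gives
\[
|\psi_t(\xi)|^m\le1-\Pp(\mathcal F)+\Pp(\mathcal F)|\chi_t(t\xi)|\le1-c\min(t^2\xi^2,1).
\]
Use this for half of the power $n$ and Proposition~\ref{prop:fourier} for the other half. For $R\ge\delta$ and $z\in W_n$,
\[
\sqrt n\int_{|\xi|>R}|\psi_t|^n\le e^{-c\min(\eta^2R^2,\,n)}\sqrt n\int_{|\xi|>\delta}|\psi_t|^{n/2}\le Ce^{-c\min(\eta^2R^2,\,n)} .
\]
Since $\gamma>0$, the series defining $g_{n,0}$ converges uniformly on $W$. Letting $n\to\infty$ and then $R\to\infty$ in Proposition~\ref{prop:local} proves \eqref{eq:measure}.

The functions $g_{n,0}$ are uniformly bounded on $W$. By \eqref{eq:ui}, the part of $W$ where $p_n>eC_2(1+1/\eta)$ contributes $o(1)$ to both $\int p_n$ and $\int p_n\log(p_n/\varphi)$. On the rest, bounded convergence applies. With \eqref{eq:avg} we conclude that
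\begin{align}
\int_W|p_n-\varphi|&\to\int_W\varphi(z)\int_0^1\big|w_{\gamma|z|/h}(x)-1\big|\,dx\,dz,\label{eq:midtv}\\
\int_Wp_n\log\frac{p_n}\varphi&\to\int_W\varphi(z)\,\dd(\gamma|z|/h)\,dz .\label{eq:mid}
\end{align}
Since $\Pp(Z_n\notin W)\to\Pp(Z\notin W)$, letting $\eta\to0$ and $T\to\infty$ in \eqref{eq:midtv} proves \eqref{eq:tv}.

\subsubsection{The Contribution of the Origin}
Put $D_n=\int p_n\log(p_n/\varphi)$ if $\nu_n$ has no atom, and $D_n=\infty$ otherwise. Then
\[
D(Z_n^\circ\|Z)=\frac{D_n}{\nu_n(\R)}-\log\nu_n(\R),
\]
and $\nu_n(\R)\to1$. It therefore suffices to prove parts 1--3 for $D_n$. By \eqref{eq:tails} and \eqref{eq:ui}, the range $|z|>T$ contributes at most $CT^{-2}+o(1)$.

If $\beta=0$, then by \eqref{eq:ui} the range $|z|<\eta$ contributes at most $C\eta+o(1)$. The limit in \eqref{eq:mid} is zero, and part 1 follows.

Let $\beta=1$ and $\Lambda_n=\E\log^+(1/|S_n|)$. For the upper bounds we may assume $\Lambda_n<\infty$. Then $\Pp(S_n=0)=0$, so $\nu_n$ has no atom. By \eqref{eq:ui},
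\[
\int_{|z|<\eta}p_n\log\frac{p_n}\varphi\le\E\Big[\log\frac C{|Z_n|};\ |Z_n|<\eta\Big]+o(1).
\]
On the event $|Z_n|<\eta$ the estimate is interior, so $|S_n|\le\sqrt n\,|Z_n|\bar G_n$, where $\bar G_n=\frac1n\sum G(X_i)$. Hence
\[
\log\frac1{|Z_n|}\le\log\bar G_n+\log^+\frac{\sqrt n}{\max(|S_n|,1)}+\log^+\frac1{|S_n|}.
\]
The Berry--Esseen theorem gives
\begin{equation}\label{eq:be}
\Pp(|S_n|\le x)\le Cx/\sqrt n\qquad(x\ge1).
\end{equation}
The first two logarithms on the right are therefore bounded in $L^2$. By the Cauchy--Schwarz inequality, the range $|z|<\eta$ contributes at most $\Lambda_n+C\sqrt\eta+o(1)$. Adding \eqref{eq:mid} and letting $\eta\to0$ and $T\to\infty$,
\begin{equation}\label{eq:upper}
D_n\le\Psi(0)+\Lambda_n+o(1).
\end{equation}
For $h=0$ this is part 2.

Now let $h>0$. Let $x_n$ be a point of $h(n\alpha+\Zz)$ nearest to $0$, so that $|x_n|=h\|n\alpha\|$. Gnedenko's local limit theorem \cite[Ch.~VII]{petrov} gives $\Pp(S_n=x_n)=(1+o(1))h/\sqrt{2\pi n}$. All other lattice points have modulus at least $h/2$. With \eqref{eq:be},
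\[
\Lambda_n\le(1+o(1))\frac h{\sqrt{2\pi n}}\log\frac1{\|n\alpha\|}+O(n^{-1/2}),
\]
and \eqref{eq:upper} gives the upper bound in \eqref{eq:main}.

For the lower bound let $J_n=\{|z|\le2|x_n|/\sqrt n\}$. On $\Omega_n\cap\{S_n=x_n\}$ we have $Z_n\in J_n$. Thus
\[
\nu_n(J_n)\ge(1+o(1))\frac h{\sqrt{2\pi n}},\qquad \int_{J_n}\varphi\le\frac{4h\|n\alpha\|}{\sqrt{2\pi n}} .
\]
If $n\alpha\in\Zz$, then $\nu_n$ has an atom and $D_n=\infty$. Otherwise Jensen's inequality gives, for large $n$,
\[
\int_{J_n}p_n\log\frac{p_n}\varphi\ge\nu_n(J_n)\log\frac1{5\|n\alpha\|}\ge(1+o(1))\frac h{\sqrt{2\pi n}}\log\frac1{\|n\alpha\|}-o(1),
\]
where we used $\nu_n(J_n)\to0$. On $W$ use \eqref{eq:mid}, and outside $W\cup J_n$ use the first bound of \eqref{eq:tails}. Letting $\eta\to0$ and $T\to\infty$ completes the proof of \eqref{eq:main}.

\subsection{Proofs of Corollaries~\ref{cor:any} and~\ref{cor:energy}}\label{sec:p3}
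For Corollary~\ref{cor:any}, take the coin and Gaussian model with $p=1/\sqrt2$. Its score at $0$ does not involve $\lambda$. Since $p$ is a quadratic irrational, $\|np\|\ge c/n$, and \eqref{eq:main} gives the limit $\E\,\dd(\gamma|Z|/h)$. By \eqref{eq:coin} and \eqref{eq:dbounds}, this limit is continuous in $\lambda$, tends to $\infty$ as $\lambda\to0$, and tends to $0$ as $\lambda\to\infty$.

For Corollary~\ref{cor:energy}, let $P$ be the true law and $\widehat P$ its characteristic function. Since $dP/d\mu$ is bounded, $\mathcal E_1(\mu)<\infty$ implies $\mathcal E_1(P)<\infty$. In the parametrization \eqref{eq:parabola} we have $|\psi_\theta(\xi)|=|\widehat P(\xi,2\theta\xi)|$. The map $(\xi,\theta)\mapsto y=(\xi,2\theta\xi)$ is injective for $\xi\ne0$ and has Jacobian $2|\xi|\ge c|y|$. With $m=1$,
\[
\int_\Theta A(\theta)\,d\theta\le C\int_{\R^2}\frac{|\widehat P(y)|^2}{|y|}\,dy=C'\mathcal E_1(P)<\infty,
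\]
by the Fourier formula for the energy \cite[Lemma~12.12]{mattila}. So Assumption~\ref{a3} holds, $\beta=0$ by Section~\ref{sec:remarks}, and part 1 of Theorem~\ref{thm:main} applies. The product Cantor measure gives mass $O(r^{\log4/\log3})$ to discs of radius $r$, so its $1$-energy is finite.

For the second statement, fix $\sigma<\sigma'<1$. If the integers $N_j$ increase fast enough, the compact set
\[
F=\{x\in[0,1]:\ \|N_jx\|\le N_j^{1-2/\sigma'}\text{ for all }j\}
\]
has Hausdorff dimension $\sigma'/2$ \cite[Thm.~8.15]{falconer}. By Frostman's lemma it carries a probability measure $\mu_1$ that gives mass $O(r^u)$ to intervals of length $r$, for some $u>\sigma/2$. Then $\mu=\mu_1\times\mu_1$ has finite $\sigma$-energy and is not carried by a line.

Fix $n$. For every $j$, the possible values of $\Sigma=X_1+\dots+X_n$ are covered by $(nN_j+1)^2$ squares of side $2nN_j^{-2/\sigma'}$. They therefore form a set of one-dimensional Hausdorff measure zero.

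Take two samples in $\Omega_n$, with sums $\Sigma,\Sigma'$ and estimates $\hth,\hth'$. Their score functions differ by at most $C|\Sigma-\Sigma'|$. Applying \eqref{eq:sandwich} to the first sample at the point $\hth'$ gives $n|\hth-\hth'|\le C|\Sigma-\Sigma'|$. So on $\Omega_n$ the estimate is a Lipschitz function of $\Sigma$, and it lies in a fixed Lebesgue null set. Since $\Pp(\Omega_n)\to1$, the statement follows.

\section{Conclusion}\label{sec:concl}
In total variation and relative entropy, the MLE need not behave like its linear approximation. Curvature acts as Gaussian noise of variance $\gamma^2Z_n^2/n$. Under Assumption~\ref{a3}, a lattice is the only obstruction to convergence in total variation, and \eqref{eq:main} gives its cost in entropy.

Several questions remain. We have shown that Assumption~\ref{a3} is sufficient and cannot be dropped, but we do not have a necessary and sufficient condition. For non-lattice scores with atoms, our entropy result is only an upper bound. For a vector parameter, one may expect the second fundamental form of the model to replace $\gamma$, and a torus to replace the circle.

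\appendices

\section{Computations for the Examples}\label{app:ex}
In the linkage and fractal models, the first three $\theta$-derivatives of $\log f$ are bounded. In the other two models they are at most $C(1+|Y|)$ in absolute value. This gives Assumptions~\ref{a1} and~\ref{a2}.

\emph{Genetic linkage.} The score takes the values $1/\theta$, $1/(2+\theta)$ and $-1/(1-\theta)$. The differences between the first value and the other two have ratio $2(1-\theta)/(2+\theta)$, which is rational exactly when $\theta$ is. At $\theta_0=1/2$ the values are $2,\frac25,-2$, with probabilities $\frac18,\frac58,\frac14$ and span $\frac45$. Since $s'=-s^2$, we find $I=8/5$, $\operatorname{Var}(s')=432/125$ and $\E ss'=24/25$. Hence $h^2=2/5$ and $\gamma^2=9/8$.

\emph{A coin and a Gaussian.} The score is
\[
s_\theta=\frac{B-p-\theta}{(p+\theta)(1-p-\theta)}+2\lambda\theta(Y-\lambda\theta^2).
\]
Thus $I=1/(p(1-p))$, $h=\sqrt I$ and $\alpha=-p$. The variable $s'_0$ is an affine function of $B$ plus $2\lambda Y$, so $\gamma=2\lambda/I$. Finally $|\psi_\theta(\xi)|\le e^{-2\lambda^2\theta^2\xi^2}$, which gives $A(\theta)\le C/|\theta|$ with $m=1$.

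\emph{A three-valued score.} The bound on $A$ is the same. The score at $0$ is $B-\sqrt3/2$, which is not lattice. We have $2S_n(0)=2k+2l\sqrt2-n\sqrt3$ with integers $0\le k,l\le n$. This is a nonzero algebraic integer of $\mathbb Q(\sqrt2,\sqrt3)$, and its conjugates are $O(n)$. Its norm is a nonzero integer, so $|S_n|\ge cn^{-3}$. By \eqref{eq:be}, $\E\log^+(1/|S_n|)=O(n^{-1/2}\log n)$.

\emph{Fractal data.} Since $\mu$ is not carried by a line, the model is identifiable and $I>0$. In the Cantor case the score at $0$ is $x_1-\frac12$. The law of $S_n$ is a convergent infinite convolution of discrete laws, so it is of pure type by the Jessen--Wintner theorem. Its characteristic function does not tend to zero at infinity, so it is singular.

\section{A Uniform Score with a Discrete Estimator}\label{app:atomic}
Let $\mu$ be the uniform law on $[-1,1]$ and let $\theta_0=0$. Take a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\Zz}\chi(2^ju)=1$ for $u>0$. Take odd step functions $Q_j$ with $|Q_j(x)-x|\le e^{-j^2}$. For small $|\theta|$ put
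\[
f(x|\theta)=1+\theta\sum_{j\ge1}\chi(2^j|\theta|)\,Q_j(x).
\]
The function $f(x|\theta)-1-\theta x$ and its first three $\theta$-derivatives tend to zero as $\theta\to0$, uniformly in $x$. On a small interval $\Theta$, Assumptions~\ref{a1} and~\ref{a2} therefore hold. The model is identifiable there, because $f(x|\theta)$ is strictly increasing in $\theta$ for $x\ge1/2$. The score $s_0(X)=X$ is uniform.

For fixed $n$ and $j$, the restriction of the likelihood to $K\cap\{|\theta|\ge2^{-j}\}$ is one of finitely many functions. If the smallest maximizer over $K$ is nonzero, it is the smallest maximizer of such a restriction for some $j$. This version of the MLE thus takes only countably many values.

\end{document}
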